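\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}{Example}
\newtheorem{Algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\title{\bf Augmented Lagrangian Methods with Arbitrary Nonincreasing
Tolerances and Exact Scaling Thresholds for GIALM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent
{\small{\bf Abstract}. The gradient-based inexact augmented Lagrangian method (GIALM) of Khanh, Mordukhovich and Tran keeps its error level unchanged until the constraint violation falls to $\mu$ times that level. Its theory requires $\mu>2$, while its experiments favor $\mu=1.1$. We determine how small $\mu$ can be. On Lasso problems the exact threshold is $2$ for the method as stated, $1/\sqrt2$ for the gradient test used in the experiments, and $0$ when the inner solver is a warm-started gradient method that makes at least one step. The last result comes from a monotonicity principle for general convex composite programs: with such a solver, the KKT residual cannot increase unless the inner tolerance is lowered. When the inexactly minimized part of the objective is strongly convex, the augmented Lagrangian method therefore converges for \emph{every} nonincreasing sequence of tolerances, even one that does not tend to zero. The KKT residual is $o(1/k)$, and the convergence is linear for the Lasso. Without strong convexity, the residual tends to zero whenever the primal iterates are bounded. Examples show that neither the restriction on the tolerances nor the compulsory inner step can be omitted.}

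\section{Introduction}

This paper studies how accurately the subproblems of the augmented Lagrangian method have to be solved. We consider the convex program
\begin{equation}\tag{P}\label{P}
{\rm minimize}\quad h(y)+p^*(z)\quad\text{subject to}\quad A^*y+z=c,
\end{equation}
where $A\in\R^{m\times n}$, $c\in\R^n$, and the functions $h$ on $\R^m$ and $p$ on $\R^n$ are proper, lower semicontinuous (l.s.c.), and convex. Its multipliers solve the dual problem
\begin{equation}\tag{D}\label{D}
{\rm minimize}\quad F(x):=h^*(Ax)+p(x)-\ip{c,x},\qquad x\in\R^n.
\end{equation}
For $p=0$, \eqref{P} is a general convex program with linear equality constraints. For $h=\frac12\norm{\cdot}^2$, $p=\gamma\norm{\cdot}_1$ with $\gamma>0$, and $c=A^*b$, \eqref{D} is the \emph{Lasso problem}. Given $\lambda>0$, put
\[
\ell(y,z,x):=h(y)+p^*(z)-\ip{x,A^*y+z-c},\qquad
\mathcal L_\lambda(y,z,x):=\ell(y,z,x)+\frac\lambda2\norm{A^*y+z-c}^2.
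\]
The augmented Lagrangian method minimizes $\mathcal L_\lambda(\cdot,\cdot,x^k)$ approximately and then subtracts from $x^k$ the constraint violation multiplied by $\lambda$.

In the method GIALM of Khanh, Mordukhovich and Tran \cite{kmt}, a pair $(y,z)$ is accepted at the error level $\varepsilon$ if
\begin{equation}\label{gialm}
\mathcal L_\lambda(y,z,x^k)-\inf\mathcal L_\lambda(\cdot,\cdot,x^k)\le\frac{\lambda\varepsilon^2}2
\quad\text{and}\quad\norm{A^*y+z-c}>\mu\varepsilon.
\end{equation}
The level is reduced when the second inequality fails and is otherwise passed unchanged to the next iteration. The convergence result \cite[Theorem~4.8]{kmt} needs $\mu>2$. However, the faster of the two versions tested in \cite[Section~5]{kmt} uses $\mu=1.1$. This suggests the question answered here: \emph{how small can the scaling factor $\mu$ be?} As $\mu\downarrow0$, the test \eqref{gialm} stops controlling the errors, and all that remains of GIALM is that its tolerances never increase. We show that, for the simplest inner solver, this property alone is enough.

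Earlier analyses of inexact subproblems are mainly of two kinds. Those of the first kind force the errors to be small. Rockafellar \cite{rock} required summable tolerances, and summability conditions also underlie the recent treatment of infeasible problems by Andrews, Carpentier and Taylor \cite{act}. Solodov and Svaiter \cite{ss} and Eckstein and Silva \cite{es} introduced relative error criteria with a constant below one. Complexity analyses such as \cite{lm,sgw} tie the inner tolerance to the desired final accuracy. Analyses of the second kind fix the number of inner steps. A single step gives linearized methods, for which monotonicity of suitable residuals is familiar; see He and Yuan \cite{hy}. Chen and Loris \cite{cl} and Liu, Xu and Yin \cite{lxy} proved convergence of related nested primal-dual schemes with warm starts and any fixed number of inner steps. Close in spirit to our results is the error forgetting property of Yin and Osher \cite{yo}. It applies to polyhedral objectives once the errors are small enough for the optimal face to be identified, and it bounds the distance to the solutions by the difference of two consecutive errors.

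A large tolerance fits neither approach, since the errors need not be small and the number of inner steps varies. We study the proximal gradient method as the inner solver, started at the previous inner solution and making at least one step. Our main results are as follows.
\begin{itemize}
\item A weighted norm of the KKT residual does not increase in any iteration in which the tolerance is not lowered, however many inner steps that iteration takes (Theorem~\ref{mono}).
\item If $h$ is strongly convex and \eqref{D} is solvable, the iterates converge for every nonincreasing sequence of tolerances. The dual objective gap and the KKT residual are $o(1/k)$. Under quadratic growth the convergence is linear, with a ratio independent of the tolerances (Theorem~\ref{strong}).
\item If $h$ is merely convex, \eqref{P} is feasible, and $\{y^k\}$ is bounded, the KKT residual still tends to zero (Theorem~\ref{convex}).
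\end{itemize}
To our knowledge, convergence under arbitrary nonincreasing tolerances has not been established before. For GIALM on Lasso problems we obtain three exact thresholds (Theorem~\ref{thresholds}).
\begin{itemize}
\item If every pair satisfying \eqref{gialm} is allowed, convergence is guaranteed exactly for $\mu>2$.
\item If the first inequality in \eqref{gialm} is certified by the gradient test of \cite[Section~5]{kmt}, it is guaranteed exactly for $\mu>1/\sqrt2$. An explicit smaller threshold applies when $\lambda\norm A^2<2$.
\item If the inner solver is the one described above, it is guaranteed for all $\mu>0$.
\end{itemize}

Section~\ref{sec2} collects the tools. Section~\ref{sec3} analyzes the warm-started method, and Section~\ref{sec4} applies the analysis to GIALM. Section~\ref{sec5} proves that the thresholds are exact and returns to the experiments of \cite{kmt}.

\section{Preliminaries and Discussions}\label{sec2}

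We write $a_+:=\max\{a,0\}$ and use basic facts of convex analysis from \cite{bc}. Linear convergence means R-linear convergence. Throughout the paper, $F$ is proper and $h=h_1+h_2$, where $h_1\colon\R^m\to\R$ is convex with $L_1$-Lipschitz gradient and $h_2$ is proper, l.s.c., and convex. The number $\alpha\ge0$ is such that $h-\frac\alpha2\norm\cdot^2$ is convex. We fix a stepsize $\tau>0$ with
\[
\tau L\le1,\qquad\text{where }\;L:=L_1+\lambda\norm A^2.
\]
For the Lasso we take $h_2=0$ and $\alpha=L_1=1$. A \emph{KKT point} is a triple with $Ax\in\partial h(y)$, $z\in\partial p(x)$, and $A^*y+z=c$. Its components solve \eqref{P} and \eqref{D}.

As in \cite{kmt,lst}, the variable $z$ can be eliminated. Put
\[
X_k(y):=\prox_{\lambda p}\big(x^k-\lambda(A^*y-c)\big),\qquad
Z_k(y):=c-A^*y+\lambda^{-1}\big(x^k-X_k(y)\big).
\]
Then $Z_k(y)\in\partial p(X_k(y))$, which is the optimality condition for $Z_k(y)$ to minimize $\mathcal L_\lambda(y,\cdot,x^k)$. The gradient formula for the Moreau envelope of $p^*$ gives
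\[
\psi_k(y):=\min_z\mathcal L_\lambda(y,z,x^k)=\phi_k(y)+h_2(y),\qquad
\nabla\phi_k(y)=\nabla h_1(y)-AX_k(y),
\]
where $\phi_k$ is convex and $\nabla\phi_k$ is $L$-Lipschitz. Since $\mathcal L_\lambda(y,z,x^k)\ge\ell(y,z,x)-\frac1{2\lambda}\norm{x-x^k}^2$ and $\inf\ell(\cdot,\cdot,x)=-F(x)$ for every $x$, the function $\psi_k$ is bounded below.

Suppose that iteration $k$ produces a point $y^{k+1}$ and a subgradient $s^{k+1}\in\partial\psi_k(y^{k+1})$, and then sets $z^{k+1}:=Z_k(y^{k+1})$ and $x^{k+1}:=X_k(y^{k+1})$. For $k\ge2$ we then have
\begin{equation}\label{rel}
r^k:=A^*y^k+z^k-c=\lambda^{-1}(x^{k-1}-x^k),\qquad
s^k\in\partial h(y^k)-Ax^k,\qquad z^k\in\partial p(x^k).
\end{equation}
Thus $r^k$ and $s^k$ are the residuals of the KKT system. We measure them by
\[
V_k:=\lambda\norm{r^k}^2+\tau\norm{s^k}^2.
\]
Put $\ell_k:=\ell(y^k,z^k,x^k)$. By \eqref{rel}, $(s^k,0)$ is a subgradient of $\ell(\cdot,\cdot,x^k)$ at $(y^k,z^k)$, so
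\begin{equation}\label{sub}
\ell(y,z,x^k)\ge\ell_k+\ip{s^k,y-y^k}+\frac\alpha2\norm{y-y^k}^2\quad\text{for all }\;y,z.
\end{equation}

We need two properties of a proximal gradient step. Estimates of this form are known from the tight analysis of gradient methods; see Teboulle and Vaisbourd \cite{tv}.

\begin{Lemma}\label{step}
Let $w\in\dom h$, and define
\begin{equation}\label{pg}
w^+:=\prox_{\tau h_2}\big(w-\tau\nabla\phi_k(w)\big),\quad
d:=\tau^{-1}(w-w^+),\quad v:=d+\nabla\phi_k(w^+)-\nabla\phi_k(w).
\end{equation}
Then $v\in\partial\psi_k(w^+)$, and
\begin{equation}\label{edi}
\psi_k(w)-\psi_k(w^+)\ge\frac\tau2\big(\norm d^2+\norm v^2\big),\qquad
\norm{v-d}^2\le\norm d^2-\norm v^2.
\end{equation}
\end{Lemma}
\begin{proof}
We have $d-\nabla\phi_k(w)\in\partial h_2(w^+)$, which gives the inclusion. Since $\phi_k$ is convex with $\tau^{-1}$-Lipschitz gradient,
\[
\phi_k(w)\ge\phi_k(w^+)+\tau\ip{\nabla\phi_k(w^+),d}+\frac\tau2\norm{v-d}^2.
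\]
Adding the subgradient inequality for $h_2$ yields $\psi_k(w)-\psi_k(w^+)\ge\tau\ip{v,d}+\frac\tau2\norm{v-d}^2$, which is the first estimate. Cocoercivity of $\nabla\phi_k$ reads $\ip{d-v,d}\ge\norm{d-v}^2$, which is the second.
\end{proof}

Let $S$ be the solution set of \eqref{D}. We say that $F$ has an \emph{error bound with exponent} $q\in[1/2,1)$ at $\bar x\in S$ if there is $M>0$ such that
\begin{equation}\label{eb}
\dist(x,S)\le M\big(F(x)-\min F\big)^{1-q}\quad\text{whenever $(x,F(x))$ is near $(\bar x,\min F)$}.
\end{equation}
The Lasso objective satisfies \eqref{eb} with $q=1/2$ at every solution \cite[Section~3.2]{bnps}. In \cite{kmt}, rates are obtained under the Kurdyka-\L ojasiewicz property of the Moreau envelope $e_\lambda F$ with exponent $q$. That property implies the corresponding error bound for $e_\lambda F$ \cite[Theorem~5]{bnps}, and hence \eqref{eb}, because $e_\lambda F\le F$ and the two functions have the same minimizers and minimum.

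The next result reduces convergence to an estimate for the errors $s^k$. Its first assertion is the classical argument for proximal steps with approximate subgradients; cf.\ \cite{corl}.

\begin{Proposition}\label{abstract}
Let $\alpha>0$ and $S\ne\emptyset$, and let \eqref{rel} hold for all $k\ge2$. Put $\Delta_k:=F(x^k)-\min F$ and $T_k:=\sum_{l\ge k}V_l$.
\begin{enumerate}[\bf(i)]
\item If $\sum_k\norm{s^k}^2<\infty$, then $(y^k,z^k,x^k)$ converges to a KKT point $(\bar y,\bar z,\bar x)$.
\item Suppose that for some $C_0>0$ we have
\begin{equation}\label{tail}
\sum_{l>k}\norm{s^l}^2\le C_0(V_k+\Delta_k)\quad\text{for all }\;k\ge2.
\end{equation}
Then {\rm(i)} applies, and $\Delta_k+T_k=o(1/k)$.
\item Suppose that \eqref{tail} holds and that \eqref{eb} holds at $\bar x$. If $q=1/2$, then $V_k\to0$ and $x^k\to\bar x$ linearly, with a ratio depending only on $C_0,\alpha,\lambda,\tau,M$. If $q>1/2$, then $\norm{x^k-\bar x}=\mathcal O\big(k^{-\frac{1-q}{2q-1}}\big)$.
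\end{enumerate}
\end{Proposition}
\begin{proof}
Put $e_k:=\norm{s^k}^2/(2\alpha)$. Minimizing both sides of \eqref{sub} gives
\begin{equation}\label{gap}
F(x^k)+\ell_k\le e_k.
\end{equation}
Hence $F(x)\ge-\ell(y^k,z^k,x)\ge F(x^k)+\ip{r^k,x-x^k}-e_k$ for every $x$. Together with $x^k-x^{k+1}=\lambda r^{k+1}$, this gives, for $k\ge2$ and $x^*\in S$,
\begin{gather}
\Delta_k\le\ip{r^k,x^k-x^*}+e_k,\label{a}\\
\Delta_{k+1}+\lambda\norm{r^{k+1}}^2\le\Delta_k+e_{k+1},\label{b}\\
\norm{x^{k+1}-x^*}^2+2\lambda\Delta_{k+1}+\lambda^2\norm{r^{k+1}}^2\le\norm{x^k-x^*}^2+2\lambda e_{k+1}.\label{c}
\end{gather}

(i) By \eqref{c}, $\sum_k(V_k+\Delta_k)<\infty$ and $\norm{x^k-x^*}$ converges for every $x^*\in S$. Thus $\{x^k\}$ has an accumulation point $\bar x$, which lies in $S$ because $F$ is l.s.c. Taking $x^*=\bar x$ shows that $x^k\to\bar x$. Then $y^k=\nabla h^*(Ax^k+s^k)$ and $z^k=r^k+c-A^*y^k$ converge too, and we pass to the limit in \eqref{rel}.

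(ii) Summing \eqref{b} and using \eqref{tail}, we find $C_1=C_1(C_0,\alpha,\tau)$ such that
\begin{equation}\label{T}
\Delta_N+T_k\le C_1(V_k+\Delta_k)\quad\text{for all }\;N\ge k\ge2.
\end{equation}
Replace $T_k$ by $T_N\le T_k$ and average over $N/2\le k\le N$. The claim follows from $\sum_k(V_k+\Delta_k)<\infty$.

(iii) For large $k$, \eqref{a} and \eqref{eb} give $\Delta_k\le M\norm{r^k}\Delta_k^{1-q}+e_k$, so $\Delta_k\le\max\{2e_k,(2M\norm{r^k})^{1/q}\}$. Once $V_k\le1$, \eqref{T} yields $T_k\le C_2V_k^{1/(2q)}$, that is,
\[
T_{k+1}=T_k-V_k\le T_k-(T_k/C_2)^{2q}.
\]
If $q=1/2$, then $T_k$ decays geometrically, and so does $\norm{x^k-\bar x}\le\lambda\sum_{l>k}\norm{r^l}$. If $q>1/2$, then $T_{k+1}^{1-2q}-T_k^{1-2q}\ge(2q-1)C_2^{-2q}$ as long as $T_{k+1}>0$, so $T_k=\mathcal O(k^{-1/(2q-1)})$. Therefore $\lambda\sum_{k<l\le2k}\norm{r^l}\le\sqrt{\lambda kT_k}=\mathcal O\big(k^{-\frac{1-q}{2q-1}}\big)$. Summation over dyadic blocks finishes the proof.
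\end{proof}

\begin{Remark}[a linear model inside the Lasso]\label{model}
Our examples are Lasso problems with $\lambda=1$ and diagonal $A$, so that the coordinates decouple. In a coordinate with diagonal entry $\sqrt t>0$, take $c=t\bar x+\gamma$ with $\bar x>0$. The solution in this coordinate is $\bar x$. Measuring $x$ from $\bar x$ and $y$ from $\sqrt t\,\bar x$, we get
\begin{equation}\label{lin}
X_k(y)=x^k-\sqrt t\,y,\qquad\psi_k'(y)=(1+t)y-\sqrt t\,x^k,\qquad r^k=\sqrt t\,y^k,\qquad s^k=y^k-\sqrt t\,x^k,
\end{equation}
provided that $x^k-\sqrt t\,y>-\bar x$ at the points involved. Since $\bar x$ can be arbitrarily large, every bounded run of the model \eqref{lin} is a run on a Lasso problem.
\end{Remark}

\section{Warm-Started Augmented Lagrangian Method}\label{sec3}

\subsection{Algorithm Formulation and Motivating Examples}

The tolerances $\omega_k$ below may be prescribed in advance or generated during the run.

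\begin{Algorithm}[warm-started method]\label{walm}\quad

\noindent{\bf Step 0} (initialization). Choose $x^1\in\R^n$ and $y^1\in\dom h$. Set $k:=1$.

\noindent{\bf Step 1} (inner loop). Take a tolerance $\omega_k>0$ and put $w^0:=y^k$. For $j=1,2,\ldots$, let $(w^j,d^j,v^j)$ be the triple $(w^+,d,v)$ given by \eqref{pg} with $w=w^{j-1}$. Stop at the first index $j=j_k\ge1$ with $\norm{v^j}\le\omega_k$.

\noindent{\bf Step 2} (update). Set $y^{k+1}:=w^{j_k}$, $s^{k+1}:=v^{j_k}$, $z^{k+1}:=Z_k(y^{k+1})$, and $x^{k+1}:=X_k(y^{k+1})$. Replace $k$ by $k+1$ and return to Step~1.
\end{Algorithm}

Step~1 is finite by \eqref{edi}, since $\psi_k$ is bounded below. If $h_2=0$, it is ordinary gradient descent on $\psi_k$ with $v^j=\nabla\psi_k(w^j)$.

The following examples show what can go wrong. In the model \eqref{lin}, where we also put $s^1:=y^1-\sqrt t\,x^1$, we have $\psi_k'(y^k)=s^k+ty^k$. An iteration with $j$ inner steps therefore acts on $(y^k,s^k)$ by the linear map
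\[
\mathcal M(\pi)\colon(y,s)\mapsto\Big(y-\frac{1-\pi}{1+t}(s+ty),\ \pi(s+ty)\Big),\qquad\pi=\big(1-\tau(1+t)\big)^j.
\]

\begin{Example}[oscillating tolerances]\label{osc}
Let $t=3$ and $\chi(\pi,\pi'):=\det\big(I+\mathcal M(\pi')\mathcal M(\pi)^2\big)$. The map $\mathcal M(0)\mathcal M(1)^2$ sends $(y,s)$ to $(-(5y+s)/4,0)$, so $\chi(1,0)=-1/4$. On the other hand, $\chi(0,0)=65/64$. Choose $\pi_0<1$ close to $1$ and then an integer $J$ with $\chi(\pi_0,\pi_0^J)<0$. By continuity, $\chi(\pi,\pi^J)=0$ for some $\pi\in(0,\pi_0)$. Take $\tau:=(1-\pi)/4$ and start at an eigenvector of $\mathcal M(\pi^J)\mathcal M(\pi)^2$ with eigenvalue $-1$. The inner step counts $1,1,J,1,1,J,\ldots$ then produce a nonzero orbit that changes sign every three iterations.

This orbit is a run of Algorithm~\ref{walm} with the $3$-periodic tolerances $\omega_k:=|s^{k+1}|$, because each inner step multiplies the gradient by $\pi$. (If $s^{k+1}=0$, the inner iterates do not move, and we take $\omega_k:=1$.) Thus the method can cycle. By Theorem~\ref{strong} below, it converges linearly if all the tolerances are \emph{relaxed} to the largest of the three.
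\end{Example}

\begin{Example}[empty inner loops]\label{idle}
Modify Step~1 so that no step is made when $|\psi_k'(y^k)|\le\omega_k$. Let $t=2$, $\tau=1/3$, and $\omega_k\equiv4$. Then $(y^k,s^k)$ runs through the cycle
\[
(1,0)\to(1,2)\to(1,4)\to(-1,0)\to(-1,-2)\to(-1,-4)\to(1,0),
\]
and $|r^k|=\sqrt2$ for all $k\ge2$. Hence the requirement $j_k\ge1$ is essential.
\end{Example}

\subsection{Convergence Analysis}

For $k\ge2$, let $\hat s^k$ be the projection of $s^k$ onto the ball of radius $\omega_k$ about the origin, and put
\[
u^k:=y^k-y^{k+1}=\tau\sum_{j=1}^{j_k}d^j,\qquad Q_k:=\sum_{j=1}^{j_k}\norm{d^j-\hat s^k}^2,
\]
where the vectors $d^j$ belong to iteration $k$. Since $\norm{s^k}\le\omega_{k-1}$, we have
\begin{equation}\label{eta}
\eta_k:=\norm{s^k-\hat s^k}=(\norm{s^k}-\omega_k)_+\le(\omega_{k-1}-\omega_k)_+.
\end{equation}

The idea of the next theorem is simple. While the inner solver runs, it lowers the augmented Lagrangian by at least $\omega_k$ per unit of distance traveled. By \eqref{sub}, the ordinary Lagrangian can fall by at most $\norm{s^k}\le\omega_{k-1}$ per unit of distance. If $\omega_k\ge\omega_{k-1}$, the penalty term therefore cannot grow. Only the last inner step escapes this argument, and the term $\tau\norm{s^k}^2$ in $V_k$ compensates for it.

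\begin{Theorem}[monotonicity principle]\label{mono}
Every run of Algorithm~{\rm\ref{walm}} satisfies
\begin{equation}\label{key}
V_{k+1}+\alpha\norm{u^k}^2+\tau Q_k\le V_k+2\eta_k\norm{u^k}\quad\text{for all }\;k\ge2.
\end{equation}
In particular, $V_{k+1}\le V_k$ whenever $\omega_k\ge\omega_{k-1}$. If the sequence $\{\omega_k\}$ is nonincreasing, then
\begin{equation}\label{self}
\sum_{l\ge k}\eta_l\le\sqrt{V_k/\tau}\quad\text{for all }\;k\ge2.
\end{equation}
\end{Theorem}
\begin{proof}
The definition of $\psi_k$ gives
\[
\psi_k(y^k)\le\ell_k+\frac\lambda2\norm{r^k}^2,\qquad
\psi_k(y^{k+1})=\ell(y^{k+1},z^{k+1},x^k)+\frac\lambda2\norm{r^{k+1}}^2.
\]
By \eqref{sub}, it follows that
\begin{equation}\label{up}
\psi_k(y^k)-\psi_k(y^{k+1})\le\frac\lambda2\big(\norm{r^k}^2-\norm{r^{k+1}}^2\big)+\ip{s^k,u^k}-\frac\alpha2\norm{u^k}^2.
\end{equation}
For $1\le j<j_k$ the stopping test fails, and so $\norm{v^j}>\omega_k\ge\norm{\hat s^k}$. Summing the first estimate in \eqref{edi} over the $j_k\ge1$ inner steps, we obtain
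\begin{align}
\psi_k(y^k)-\psi_k(y^{k+1})
&\ge\frac\tau2\sum_{j=1}^{j_k}\big(\norm{d^j}^2+\norm{\hat s^k}^2\big)+\frac\tau2\big(\norm{s^{k+1}}^2-\norm{\hat s^k}^2\big)\nonumber\\
&=\ip{\hat s^k,u^k}+\frac\tau2Q_k+\frac\tau2\big(\norm{s^{k+1}}^2-\norm{\hat s^k}^2\big).\label{low}
\end{align}
Comparing \eqref{up} with \eqref{low} and using $\norm{\hat s^k}\le\norm{s^k}$ proves \eqref{key}. If $\omega_k\ge\omega_{k-1}$, then $\eta_k=0$ by \eqref{eta}.

Now let $\{\omega_k\}$ be nonincreasing. If $\eta_l=0$ for all $l\ge k$, then \eqref{self} is clear. Otherwise, let $i\ge k$ be the first index with $\eta_i>0$. Then $V_i\le V_k$ by \eqref{key}, and \eqref{eta} gives
\[
\sum_{l\ge k}\eta_l\le\norm{s^i}-\omega_i+\sum_{l>i}(\omega_{l-1}-\omega_l)\le\norm{s^i}\le\sqrt{V_i/\tau}\le\sqrt{V_k/\tau}.\qedhere
\]
\end{proof}

The right-hand side of \eqref{self} does not involve the tolerances. This is why the constants in our main convergence theorem do not depend on them.

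\begin{Theorem}\label{strong}
Let $\alpha>0$ and $S\ne\emptyset$, put $\beta:=1/(\alpha\tau)$, and consider a run of Algorithm~{\rm\ref{walm}}.
\begin{enumerate}[\bf(i)]
\item If $\sum_k(\omega_{k-1}-\omega_k)_+^2<\infty$, then $(y^k,z^k,x^k)$ converges to a KKT point $(\bar y,\bar z,\bar x)$.
\item If $\{\omega_k\}$ is nonincreasing, then {\rm(i)} applies, and for all $k\ge2$ we have
\begin{equation}\label{uniform}
\sup_{l\ge k}V_l\le(1+2\beta)V_k,\qquad\tau\sum_{l\ge k}\norm{s^l}^2\le4(1+\beta)^2V_k.
\end{equation}
Moreover, $F(x^k)-\min F=o(1/k)$ and $\norm{r^k}+\norm{s^k}=o(1/k)$.
\item Let $\{\omega_k\}$ be nonincreasing, and let \eqref{eb} hold at $\bar x$. If $q=1/2$, then $V_k\to0$ and $x^k\to\bar x$ linearly, with a ratio depending only on $\alpha,\lambda,\tau,M$. If $q>1/2$, then $\norm{x^k-\bar x}=\mathcal O\big(k^{-\frac{1-q}{2q-1}}\big)$.
\end{enumerate}
\end{Theorem}
\begin{proof}
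Put $E_l:=\frac\alpha2\norm{u^l}^2+\tau Q_l$ and $H_k:=\tau\sum_{l\ge k}\eta_l^2$. Inserting $2\eta_l\norm{u^l}\le\frac\alpha2\norm{u^l}^2+\frac2\alpha\eta_l^2$ into \eqref{key} and summing, we get
\begin{equation}\label{sumE}
V_N+\sum_{l=k}^{N-1}E_l\le V_k+2\beta H_k\quad\text{for all }\;N\ge k\ge2.
\end{equation}
The identity $j_l\hat s^l=u^l/\tau-\sum_{j=1}^{j_l}(d^j-\hat s^l)$ shows that $\norm{\hat s^l}\le\norm{u^l}/\tau+\sqrt{Q_l}$. Hence $\tau\norm{\hat s^l}^2\le(1+2\beta)E_l$ by the Cauchy--Schwarz inequality. Since $\norm{s^l}=\eta_l+\norm{\hat s^l}$, Minkowski's inequality and \eqref{sumE} give
\begin{equation}\label{sums}
\Big(\tau\sum_{l\ge k}\norm{s^l}^2\Big)^{1/2}\le\sqrt{H_k}+\sqrt{(1+2\beta)(V_k+2\beta H_k)}.
\end{equation}

In case (i), $H_2<\infty$ by \eqref{eta}. Thus $\sum_l\norm{s^l}^2<\infty$, and Proposition~\ref{abstract}(i) applies.

In case (ii), the nonnegative numbers $\omega_{k-1}-\omega_k$ are summable, so (i) applies. By \eqref{self}, $H_k\le V_k$, and \eqref{uniform} follows from \eqref{sumE} and \eqref{sums}. In particular, \eqref{tail} holds with $C_0=4(1+\beta)^2/\tau$. Proposition~\ref{abstract} now gives (iii) and $\Delta_k+T_k=o(1/k)$. Finally, averaging $V_N\le(1+2\beta)V_k$ over $N/2\le k\le N$ yields
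\[
V_N\le\frac{2(1+2\beta)}N\,T_{\lceil N/2\rceil}=o(1/N^2).\qedhere
\]
\end{proof}

The condition in (i) covers all monotone and all square summable sequences of tolerances. Example~\ref{osc} shows that it cannot simply be removed.

When $\alpha=0$, estimate \eqref{key} no longer controls $u^k$. It still forces the errors $s^k$ to vary slowly on average, and this suffices for bounded iterates.

\begin{Theorem}\label{convex}
Suppose that \eqref{P} has a feasible point with finite objective value. Consider a run of Algorithm~{\rm\ref{walm}} with $\sum_k(\omega_{k-1}-\omega_k)_+<\infty$, for instance with nonincreasing tolerances. If $\{y^k\}$ is bounded, which is automatic when $\dom h$ is bounded, then $r^k\to0$ and $s^k\to0$. Consequently, all accumulation points of $\{x^k\}$ solve \eqref{D}, and if $\{x^k\}$ is bounded, all accumulation points of $\{(y^k,z^k)\}$ solve \eqref{P}.
\end{Theorem}
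\begin{proof}
Let $\norm{y^k}\le R$ for all $k$. By \eqref{eta} and \eqref{key}, we have $\sum_k\eta_k<\infty$ and $V_{k+1}+\tau Q_k\le V_k+4R\eta_k$. Thus $V_k$ converges, $\{s^k\}$ is bounded, and $\sum_kQ_k<\infty$. To prove that $V_k\to0$, it suffices to show that $\sum_{k=2}^NV_k=o(N)$.

Let $d:=d^{j_k}$ be the last inner direction of iteration $k$. Then $\norm{d-s^k}\le\eta_k+\sqrt{Q_k}\to0$, while $\norm{s^{k+1}-d}^2\le\norm d^2-\norm{s^{k+1}}^2$ by \eqref{edi}. Therefore
\[
\norm{s^{k+1}-s^k}^2\le2\big(\norm{s^k}^2-\norm{s^{k+1}}^2\big)+o(1).
\]
Summation and the Cauchy--Schwarz inequality give $\sum_{k=2}^N\norm{s^{k+1}-s^k}=o(N)$. Summing by parts, we obtain
\begin{equation}\label{parts}
\sum_{k=2}^N\ip{s^k,u^k}=\ip{s^2,y^2}-\ip{s^{N+1},y^{N+1}}+\sum_{k=2}^N\ip{s^{k+1}-s^k,y^{k+1}}=o(N).
\end{equation}

We now bound $\ip{s^k,u^k}$ from below in two ways. First, $2\ip{\hat s^k,d^j}\ge\norm{\hat s^k}^2-\norm{d^j-\hat s^k}^2$ and $j_k\ge1$ imply that
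\[
\ip{s^k,u^k}\ge\frac\tau2\big(\norm{\hat s^k}^2-Q_k\big)-2R\eta_k.
\]
With \eqref{parts} and $\eta_k\to0$, this gives $\sum_{k=2}^N\norm{s^k}^2=o(N)$. Second, \eqref{sub} and the identity $\ell_{k+1}=\ell(y^{k+1},z^{k+1},x^k)+\lambda\norm{r^{k+1}}^2$ imply that
\[
\ip{s^k,u^k}\ge\lambda\norm{r^{k+1}}^2+\ell_k-\ell_{k+1}.
\]
Applying \eqref{sub} at a feasible point $(\tilde y,\tilde z)$ with finite value gives $\ell_k\le h(\tilde y)+p^*(\tilde z)+\ip{s^k,y^k-\tilde y}$, so $\{\ell_k\}$ is bounded above. Hence \eqref{parts} also gives $\sum_{k=2}^N\norm{r^k}^2=o(N)$, and $V_k\to0$.

The sequence $z^k=r^k+c-A^*y^k$ is bounded, and every accumulation point of $\{(y^k,z^k,x^k)\}$ is a KKT point by \eqref{rel}. This proves the remaining assertions.
\end{proof}

\section{GIALM with Small Scaling Factors}\label{sec4}

Unless stated otherwise, $\alpha>0$ and $S\ne\emptyset$ in this section. We restate GIALM for \eqref{P}, including the reduction loop from \cite[Remark~4.7]{kmt}, with no lower restriction on the positive factor $\mu$.

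\begin{Algorithm}[GIALM]\label{algG}\quad

\noindent{\bf Step 0} (initialization). Choose $x^1\in\R^n$, $y^1\in\dom h$, $\varepsilon_1>0$, $\theta\in(0,1)$, and $\mu>0$. Set $k:=1$.

\noindent{\bf Step 1} (trials). For $i=0,1,\ldots$, compute a trial pair $(y,z)$ of accuracy $\varepsilon:=\theta^i\varepsilon_k$. Accept the first pair with $\norm{A^*y+z-c}>\mu\varepsilon$.

\noindent{\bf Step 2} (update). Set $(y^{k+1},z^{k+1}):=(y,z)$, $\varepsilon_{k+1}:=\varepsilon$, and $x^{k+1}:=x^k-\lambda(A^*y+z-c)$. Replace $k$ by $k+1$ and return to Step~1.
\end{Algorithm}

We distinguish three versions, according to what a \emph{trial pair of accuracy} $\varepsilon$ is.
\begin{itemize}
\item[\bf(G)] \emph{Gap test.} Any pair satisfying the first inequality in \eqref{gialm}.
\item[\bf(S)] \emph{Subgradient test.} Any pair $(y,Z_k(y))$ with $\norm v\le\sqrt{\alpha\lambda}\,\varepsilon$ for some $v\in\partial\psi_k(y)$.
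\item[\bf(W)] \emph{Warm start.} The pair $(w^j,Z_k(w^j))$, where $w^0=y^k,w^1,\ldots$ is the inner sequence of Algorithm~\ref{walm} and $j\ge1$ is the first index with $\norm{v^j}\le\sqrt{\alpha\lambda}\,\varepsilon$.
\end{itemize}
In (S) and (W), the subgradient of the accepted trial is denoted by $s^{k+1}$, so \eqref{rel} holds. Version (W) is an instance of (S), and (S) is an instance of (G) because $\psi_k(y)-\min\psi_k\le\norm v^2/(2\alpha)$. The theory in \cite{kmt} concerns (G), and its experiments use (S). Step~1 is finite unless $x^k\in S$ \cite[Remark~4.7]{kmt}, so we consider only runs with infinitely many outer iterations.

\subsection{Warm-Started Inner Solver}

\begin{Theorem}\label{warm}
For every $\mu>0$, version {\rm(W)} of GIALM has all the properties listed in Theorem~{\rm\ref{strong}(ii),\,(iii)}. Moreover, as $\delta\downarrow0$, it finds a trial pair whose subgradient and constraint violation both have norm at most $\delta$ within $o(1/\delta)$ inner steps in total. If \eqref{eb} holds at $\bar x$ with $q=1/2$, then $\mathcal O(\log(1/\delta))$ inner steps suffice.
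\end{Theorem}
\begin{proof}
A run of (W) is a run of Algorithm~\ref{walm} with the nonincreasing tolerances $\omega_k:=\sqrt{\alpha\lambda}\,\varepsilon_{k+1}$. This proves the first assertion. In the rest of the proof, $C$ denotes constants that depend only on the run.

We first estimate the inner gradients. Fix $k\ge2$ and put $G_j:=\psi_k(w^j)-\min\psi_k$. Since $\min\psi_k\ge-F(x^k)$, \eqref{gap} gives $G_0\le\frac\lambda2\norm{r^k}^2+\frac1{2\alpha}\norm{s^k}^2\le CV_k$. By \eqref{edi} and strong convexity, $G_{j-1}-G_j\ge\frac\tau2\norm{v^j}^2\ge\alpha\tau G_j$. Hence
\begin{equation}\label{inner}
\norm{v^j}^2\le\frac2\tau G_{j-1}\le C(1+\alpha\tau)^{-j}V_k\quad\text{for all }\;j\ge1.
\end{equation}

Next we show that $V_k\le C\varepsilon_k^2$ for $k\ge2$. If no trial was rejected before iteration $k$, this follows from $\varepsilon_k=\varepsilon_1$ and \eqref{uniform}. Otherwise, let $w$ be the last trial point rejected before iteration $k$, say in iteration $l$. Its accuracy is $\varepsilon_k/\theta$, so its constraint violation is at most $\mu\varepsilon_k/\theta$. Both $w$ and $y^{l+1}$ have subgradients of $\psi_l$ of norm at most $\sqrt{\alpha\lambda}\,\varepsilon_k/\theta$. Strong convexity then gives $\norm{w-y^{l+1}}\le C\varepsilon_k$. The constraint violation $\lambda^{-1}(x^l-X_l(y))$ is $\norm A$-Lipschitz in $y$. Thus $V_{l+1}\le C\varepsilon_k^2$, and $V_k\le(1+2\beta)V_{l+1}$ by \eqref{uniform}.

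Together with \eqref{inner}, this shows that the trial of accuracy $\theta^i\varepsilon_k$ is reached within $C(1+i)$ inner steps. The total work is therefore at most $C$ times the combined number of outer iterations and rejections. By Theorem~\ref{strong}, accuracy $\delta$ is attained within $o(1/\delta)$ outer iterations, or $\mathcal O(\log(1/\delta))$ if $q=1/2$. A rejected trial of accuracy $\varepsilon$ has both residuals at most $\max\{\sqrt{\alpha\lambda},\mu\}\varepsilon$. Hence only $\mathcal O(\log(1/\delta))$ rejections can occur before accuracy $\delta$ is attained.
\end{proof}

\begin{Remark}
Suppose that $\alpha=0$, that $\dom h$ has diameter at most $R>0$, and that \eqref{P} has a feasible point with finite value. Then the gap test follows from $\norm v\le\lambda\varepsilon^2/(2R)$. If (W) uses this test, its tolerances are again nonincreasing. Theorem~\ref{convex} therefore extends the conclusions of \cite[Theorem~4.8(i)]{kmt} to all $\mu>0$ in this setting.
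\end{Remark}

\subsection{Arbitrary Inner Solvers}

For version (S), the threshold depends on $\kappa:=\lambda\norm A^2/\alpha$. Define
\[
\mu_*(\kappa):=\max_{0\le t\le\kappa}\frac{2\sqrt t}{2+t}=
\begin{cases}2\sqrt\kappa/(2+\kappa)&\text{if }\kappa\le2,\\ 1/\sqrt2&\text{if }\kappa\ge2.\end{cases}
\]

\begin{Theorem}\label{arbitrary}
If $\mu>\mu_*(\kappa)$, then every run of version {\rm(S)} satisfies
\begin{equation}\label{descent}
F(x^k)-F(x^{k+1})\ge\Big(1-\frac{\mu_*(\kappa)}\mu\Big)\lambda\norm{r^{k+1}}^2\quad\text{for all }\;k\ge2.
\end{equation}
It also satisfies \eqref{tail}, and so converges to a KKT point with the rates of Proposition~{\rm\ref{abstract}}.
\end{Theorem}
\begin{proof}
Fix $k\ge2$, write $r:=r^{k+1}\ne0$, and put $B(\xi):=h^*(\xi)+h(y^{k+1})-\ip{\xi,y^{k+1}}$. This function is nonnegative, has an $\alpha^{-1}$-Lipschitz gradient, and vanishes at $Ax^{k+1}+s^{k+1}$. Hence $\norm{\nabla B}^2\le2B/\alpha$, and the descent lemma gives
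\[
2\alpha B(\xi')\le\big(\sqrt{2\alpha B(\xi)}+\norm{\xi'-\xi}\big)^2.
\]
Thus $\sqrt{2\alpha B}$ is $1$-Lipschitz. Denote its values at $Ax^{k+1}$ and $Ax^k$ by $a$ and $a'$. Then
\begin{equation}\label{aa}
a\le\norm{s^{k+1}}\le\frac{\sqrt{\alpha\lambda}}\mu\norm r,\qquad(a-a')_+\le\lambda\norm A\,\norm r=\sqrt{\kappa\alpha\lambda}\,\norm r.
\end{equation}
Write $(a-a')_+=\sqrt{t\alpha\lambda}\,\norm r$ with $t\in[0,\kappa]$. The Fenchel--Young inequality for $p$ gives $F(x)\ge B(Ax)-\ell(y^{k+1},z^{k+1},x)$, with equality at $x=x^{k+1}$. Since $a'^2-a^2\ge(a-a')_+^2-2a(a-a')_+$, we obtain
\[
F(x^k)-F(x^{k+1})\ge\lambda\norm r^2+\frac{a'^2-a^2}{2\alpha}\ge\Big(1+\frac t2-\frac{\sqrt t}\mu\Big)\lambda\norm r^2.
\]
Now $\sqrt t\le\mu_*(\kappa)(1+t/2)$ yields \eqref{descent}. Summing \eqref{descent} and using the bound on $\norm{s^{k+1}}$ in \eqref{aa} gives \eqref{tail} with $C_0=\alpha/\big(\mu(\mu-\mu_*(\kappa))\big)$.
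\end{proof}

\begin{Remark}
By the proof of Proposition~\ref{abstract} and \eqref{aa}, $r^{k+1}$ is an $e$-subgradient of $F$ at $x^{k+1}$ with $2\lambda e\le\mu^{-2}\norm{x^{k+1}-x^k}^2$. This is the hybrid proximal extragradient criterion of Solodov and Svaiter \cite{ss} with constant $1/\mu$. For $\mu>1$, convergence of (S) can therefore also be deduced from their work. Theorem~\ref{arbitrary} adds the range $\mu_*(\kappa)<\mu\le1$.
\end{Remark}

\section{Exact Thresholds for the Lasso Problem}\label{sec5}

Fix $\kappa>0$. Call $\mu>0$ \emph{admissible} for a version of GIALM if $\{x^k\}$ converges to a solution in every run on every Lasso problem with $\lambda\norm A^2=\kappa$.

\begin{Theorem}\label{thresholds}
The set of admissible scaling factors is
\[
(2,\infty)\;\text{ for \rm(G)},\qquad(\mu_*(\kappa),\infty)\;\text{ for \rm(S)},\qquad(0,\infty)\;\text{ for \rm(W)}.
\]
For {\rm(S)} and {\rm(W)}, the convergence is linear for every admissible $\mu$.
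\end{Theorem}
\begin{proof}
For (G) with $\mu>2$, the proofs of \cite[Theorems~3.2 and 4.8]{kmt} show that $e_\lambda F(x^k)$ decreases. For the Lasso, $e_\lambda F$ is coercive and semialgebraic. Hence $\{x^k\}$ is bounded and converges to a solution by \cite[Theorem~4.8(i),\,(ii)]{kmt}. The positive assertions for (S) and (W) follow from Theorems~\ref{arbitrary} and~\ref{warm}, since \eqref{eb} holds with $q=1/2$.

To exclude the remaining values, take $\lambda=1$, $\gamma=2$, and a diagonal $2\times2$ matrix $A$. In both constructions below, the second coordinate is the model \eqref{lin} with $t=\kappa$ and $x^1_2=1$, and its subproblems are solved exactly. Thus $x_2^{k+1}=x_2^k/(1+\kappa)$. This coordinate contributes nothing to the gap or to the subgradient, while $r_2^{k+1}\ne0$.

\emph{Version} (G), $\mu\le2$. Let $A_{11}=0$, $c_1=0$, and $x_1^1=1$. The first coordinate of the subproblem is the minimization of $\frac12y^2+\frac12(z-x_1^k)^2$ over $|z|\le2$. Choose $y=0$ and $z=2x_1^k$. Then $x_1^{k+1}=-x_1^k$, the gap equals $1/2$, and $\norm{r^{k+1}}>2\ge\mu$. With $\varepsilon_1=1$, the first trial is accepted in every iteration, and $\{x^k\}$ diverges.

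\emph{Version} (S), $\mu\le\mu_*(\kappa)$. Let the first coordinate be the model \eqref{lin} with $t=\min\{\kappa,2\}$ and $x_1^1=1$. Choose $y_1^{k+1}=2x_1^k/\sqrt t$. Then
\[
x_1^{k+1}=-x_1^k,\qquad\norm{s^{k+1}}=\frac{2+t}{\sqrt t}=\frac2{\mu_*(\kappa)},\qquad\norm{r^{k+1}}>2.
\]
With $\varepsilon_1=2/\mu_*(\kappa)$ we have $\mu\varepsilon_1\le2$. Again the first trial is always accepted, and $\{x^k\}$ diverges.
\end{proof}

\begin{Remark} Let us relate these results to the experiments in \cite[Section~5]{kmt}.
\begin{enumerate}[\bf(i)]
\item The value $\mu=1.1$ is not admissible for GIALM as stated in \cite{kmt}. It is admissible for the version implemented there, since $\mu_*(\kappa)\le1/\sqrt2$. That version converges linearly however its inner solver is initialized.
\item The classical method is run in \cite{kmt} with polynomially decreasing tolerances. If implemented as Algorithm~\ref{walm}, it also converges linearly. Estimate \eqref{inner}, whose proof applies to every run of Algorithm~\ref{walm}, shows that it then eventually makes just one inner step per iteration.
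\item If (W) is modified to allow empty inner loops, Example~\ref{idle} is a divergent run with $\varepsilon_k\equiv4$ for every $\mu<1/\sqrt8$. The threshold of this variant over all Lasso problems thus lies in $[1/\sqrt8,1/\sqrt2]$. We have not determined it.
\item Our thresholds concern convergence and do not identify the fastest $\mu$. The constants in Theorem~\ref{strong} grow with the inner condition number $\beta$. Accelerated and Newton-type inner solvers are covered by Theorem~\ref{arbitrary}, but not by Theorem~\ref{mono}, which relies on \eqref{edi}.
\end{enumerate}
\end{Remark}

\begin{thebibliography}{99}\small
\bibitem{act} R. Andrews, J. Carpentier and A. Taylor, Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms, arXiv:2506.22428 (2025).

\bibitem{bc} H. H. Bauschke and P. L. Combettes, {\em Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd edition, Springer, 2017.

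\bibitem{bnps} J. Bolte, T. P. Nguyen, J. Peypouquet and B. W. Suter, From error bounds to the complexity of first-order descent methods for convex functions, {\em Math. Program.} {\bf165} (2017), 471--507.

\bibitem{cl} J. Chen and I. Loris, On starting and stopping criteria for nested primal-dual iterations, {\em Numer. Algorithms} {\bf82} (2019), 605--621.

\bibitem{corl} R. Correa and C. Lemar\'echal, Convergence of some algorithms for convex minimization, {\em Math. Program.} {\bf62} (1993), 261--275.

\bibitem{es} J. Eckstein and P. J. S. Silva, A practical relative error criterion for augmented Lagrangians, {\em Math. Program.} {\bf141} (2013), 319--348.

\bibitem{hy} B. He and X. Yuan, On non-ergodic convergence rate of Douglas--Rachford alternating direction method of multipliers, {\em Numer. Math.} {\bf130} (2015), 567--577.

\bibitem{kmt} P. D. Khanh, B. S. Mordukhovich and D. B. Tran, A new inexact gradient descent method with applications to nonsmooth convex optimization, arXiv:2303.08785 (2023).

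\bibitem{lm} G. Lan and R. D. C. Monteiro, Iteration-complexity of first-order augmented Lagrangian methods for convex programming, {\em Math. Program.} {\bf155} (2016), 511--547.

\bibitem{lst} X. Li, D. Sun and K.-C. Toh, A highly efficient semismooth Newton augmented Lagrangian method for solving Lasso problems, {\em SIAM J. Optim.} {\bf28} (2018), 433--458.

\bibitem{lxy} Y. Liu, Y. Xu and W. Yin, Acceleration of primal-dual methods by preconditioning and simple subproblem procedures, {\em J. Sci. Comput.} {\bf86} (2021), article 21.

\bibitem{rock} R. T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, {\em Math. Oper. Res.} {\bf1} (1976), 97--116.

\bibitem{ss} M. V. Solodov and B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, {\em Set-Valued Anal.} {\bf7} (1999), 323--345.

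\bibitem{sgw} A. Sujanani, S. Ghadimi and H. Wolkowicz, Optimal nonergodic primal-dual complexity of efficient inexact parameter-free augmented Lagrangian methods, arXiv:2608.03170 (2026).

\bibitem{tv} M. Teboulle and Y. Vaisbourd, An elementary approach to tight worst case complexity analysis of gradient based methods, {\em Math. Program.} {\bf201} (2023), 63--96.

\bibitem{yo} W. Yin and S. Osher, Error forgetting of Bregman iteration, {\em J. Sci. Comput.} {\bf54} (2013), 684--695.
\end{thebibliography}
\end{document}
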